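\documentclass[prx,aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sdot}{\dot{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A geometric-mean law for learning force fields in a finite basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A steady-state Brownian trajectory reveals its force field at a rate bounded by the capacity $C=(\Sdot+G)/4$ of Frishman and Ronceray, where $\Sdot$ is the entropy production rate and $G$ the inflow rate. Inference methods, however, describe the force with a finite number $N$ of basis functions. We show that this replaces the arithmetic mean of $\Sdot$ and $G$ by their geometric mean. Suppose that the force is linear in $N$ unknown parameters, that the diffusion tensor is known, and that the reversible and irreversible parts of the force obey a fixed fourth-moment bound. Then the information gained after the initial position grows at a long-time rate of at most $\frac12(\Sdot G)^{1/2}$, uniformly over the dimension, the basis, the prior and the relaxation time. Explicit systems with state-dependent diffusion attain this bound up to a factor $1+O(N^{-1/2})$. In the worst case, the fraction of the mean squared force that a long trajectory leaves unpredictable is therefore $2(\Sdot G)^{1/2}/(\Sdot+G)$. The proof combines a Ruelle-type inequality for posterior distributions with a thermodynamic bound on their contraction exponents. It does not give an explicit value for the duration beyond which the bound applies.
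\end{abstract}

\maketitle

The forces acting on a colloid, a molecule or a crawling cell are often known only through noisy trajectories. How much can be learned about them in a given time, and what does the answer have to do with thermodynamics? Frishman and Ronceray~\cite{FR} approached this question by treating overdamped dynamics as a Gaussian channel whose input is the force. They found that its capacity $C$ satisfies
\begin{equation}
4C=\Sdot+G, \label{eq:C}
\end{equation}
where $\Sdot$ is the entropy production rate and $G$, the inflow rate~\cite{BF}, measures how strongly the steady state is confined. They also introduced Stochastic Force Inference (SFI), which fits the force with $N$ linear parameters, and argued that the force is resolved once the duration $\tau$ is such that $C\tau\gg N$ (see also Ref.~\cite{HDR}).

This picture leaves a basic point unsettled. The error estimate of Ref.~\cite{FR} is derived for trajectories much longer than the relaxation time, whereas a main attraction of SFI is its use on trajectories that are too short to sample the steady state. In that regime, does a large value of $C\tau$ guarantee that finitely many parameters can be learned well enough to predict the force? Or can the trajectory go on revealing new information at the full rate $C$? Equation~(\ref{eq:C}) also treats dissipation and confinement as interchangeable sources of information, and one may ask whether they are.

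Here we answer these questions under a fourth-moment condition on the force. The rate $C$ is achievable if the basis may grow with the duration. For any fixed $N$, the rate that can be sustained is at most
\begin{equation}
R=\tfrac12\sqrt{\Sdot\,G} \label{eq:R}
\end{equation}
(Sec.~\ref{sec:info}). We explain the origin of this bound in Sec.~\ref{sec:why}, and construct in Sec.~\ref{sec:example} systems with state-dependent diffusion that approach it as $N$ becomes large. Section~\ref{sec:inference} deduces sharp limits on predicting and detecting forces, with no assumption on mixing. The proofs are in the Appendices.

We consider a state $x$ in a product of finitely many lines and circles, which obeys the It\^o equation
\begin{equation}
\dd x_t=\left[F_\theta(x_t)+\nabla\cdot D(x_t)\right]\dd t+\sqrt{2D(x_t)}\,\dd W_t,
\qquad F_\theta=b_0+\sum_{\alpha=1}^N\theta_\alpha b_\alpha . \label{eq:langevin}
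\end{equation}
The positive definite tensor $D$ and the vector fields $b_\alpha$ are smooth and known. The parameter $\theta\in\RR^N$ is drawn from an arbitrary prior $\pi$. We assume that the force-free dynamics does not explode, and that for $\pi$-almost every $\theta$ Eq.~(\ref{eq:langevin}) does not explode and has a smooth positive stationary probability density $P_\theta$. The system is in this steady state and is observed continuously, without measurement error. We call such a specification a \emph{model}. Since $\pi$ may be singular, polynomial dependence on parameters is included.

\section{The information content of a trajectory in a finite basis}
\label{sec:info}

Vectors are measured in the norm $|u|^2=u\cdot D^{-1}u$. The force splits as $F_\theta=v+w$, where $w=D\nabla\log P_\theta$ is its reversible part and $v$ is the phase space velocity. The entropy production and inflow rates are $\E|v|^2$ and $\E|w|^2$, where $\E$ averages over both $\theta$ and the steady state. Their sum is $\E|F_\theta|^2$~\cite{FR}. We denote by $\mathcal M_N(\Sdot,G,K)$ the class of models with $N$ parameters such that
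\begin{equation}
\E|v|^2\le\Sdot,\qquad \E|w|^2\le G,\qquad \E\left(|v|^4+|w|^4\right)\le K(\Sdot+G)^2 . \label{eq:class}
\end{equation}
The last condition prevents the averages from being dominated by arbitrarily rare events. There is no restriction on the dimension, on the size or conditioning of the basis functions, or on the relaxation time.

The information that the trajectory adds to its initial position is the conditional mutual information
\begin{equation}
I(\tau)=I\left(\theta;(x_t)_{0\le t\le\tau}\mid x_0\right)
=\frac14\int_0^\tau \E\big|F_\theta(x_t)-\hat F_t\big|^2\,\dd t . \label{eq:KZZ}
\end{equation}
Here $\hat F_t$ is the posterior mean of $F_\theta(x_t)$ given the trajectory up to time $t$, which is the best mean-square estimate of the current force. The second equality is the identity of Kadota, Zakai and Ziv~\cite{KZZ}, a consequence of Girsanov's formula. It gives $I(\tau)\le C\tau$. By stationarity its integrand is nonincreasing in $t$, and hence so is $I(\tau)/\tau$. We can therefore define
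\begin{equation}
J_N(\tau)=\sup_{\mathcal M_N(\Sdot,G,K)} I(\tau),\qquad R_N=\lim_{\tau\to\infty}\frac{J_N(\tau)}{\tau}.
\end{equation}
The supremum is taken before the limit, so that models which have not relaxed by time $\tau$ are always included.

\begin{theorem}\label{thm:main}
Let $\Sdot,G\ge0$ and $15\le K<\infty$.
\begin{enumerate}
\item[(i)] For every $N$, $R_N\le\frac12\sqrt{\Sdot G}$.
\item[(ii)] For every $N\ge2$ and every $\tau$,
\[
J_N(\tau)\ge\frac{\tau\sqrt{\Sdot G}}{2\big(1+\sqrt{2/(N-1)}\big)}-N .
\]
\item[(iii)] For every $\tau$, $\sup_N J_N(\tau)=C\tau$.
\end{enumerate}
Consequently
\begin{equation}
\lim_{\tau\to\infty}\lim_{N\to\infty}\frac{J_N(\tau)}{\tau}=\frac{\Sdot+G}{4},
\qquad
\lim_{N\to\infty}\lim_{\tau\to\infty}\frac{J_N(\tau)}{\tau}=\frac{\sqrt{\Sdot G}}{2}.
\end{equation}
\end{theorem}

With a finite basis, dissipation and confinement are thus both necessary: sustaining a rate $r$ requires $\Sdot\,G\ge4r^2$. In terms of the traffic $\mathcal T=(\Sdot-G)/4$~\cite{FR,MNW}, the two capacities are related by $R^2=C^2-\mathcal T^2$. They agree only when the traffic vanishes.

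\section{Contraction of the posterior}
\label{sec:why}

We outline the proof of part (i), which occupies Appendices~\ref{app:short}--\ref{app:thermo}. Let $\mu_x(\dd\theta)\propto P_\theta(x)\pi(\dd\theta)$ be the posterior given a single snapshot $x$.

For intuition, take one parameter. The force at $x$ is affine in $\theta$ and has a bounded mean square, so it cannot be sensitive to changes of $\theta$ much smaller than the width of $\mu_x$. The trajectory can then keep resolving new digits of $\theta$ only while $\mu_{x_t}$ keeps narrowing. Up to martingale terms, the logarithm of the density of $\mu_{x_t}$ at the true parameter changes at the rate $v\cdot\nabla\log\mu_x$. By the Cauchy--Schwarz inequality, the mean absolute value of this rate is at most $(\Sdot G)^{1/2}$. Its mean is zero in a steady state, so its positive part averages to at most half of this value.

This argument is not sufficient, because the posterior can narrow in one direction while it widens in another. We therefore resolve the parameters one after the other, and attach to each a contraction exponent $\lambda_k$. One further exponent accounts for information in the snapshot that the force does not use. We then prove, with exponents expressed per unit time, the chain
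\begin{equation}
R_N\le\sum_k\E\lambda_k^+=\frac12\sum_k\E|\lambda_k|\le\frac12\sqrt{\Sdot G}, \label{eq:chain}
\end{equation}
up to errors that vanish with the time step. The first inequality is an analogue of Ruelle's bound on entropy by positive Lyapunov exponents~\cite{Ruelle}. It is the only place where the finiteness of the basis is needed. The equality expresses stationarity. The last inequality shows that all the exponents share a single budget, with no factor depending on $N$.

\section{Systems that approach the bound}
\label{sec:example}

Consider a particle $z\in\RR^n$, trapped around an unknown center $\vartheta$ with a standard Gaussian prior. The width of the trap is $e^{-h(s)}$, where $s$ is a driven coordinate on a circle of length $\Lambda$. The function $h\ge0$ is a smoothed triangular wave: $|h'|\le1$, with equality outside two arcs of length $1$. With $x=(s,z)$, $y=e^{h(s)}(z-\vartheta)$ and $\|\cdot\|$ the Euclidean norm, set
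\begin{equation}
D=\mathrm{diag}\left(\beta,\ \gamma e^{-2h}\,\mathrm{Id}_n\right),\qquad
v=\left(u,\ -uh'(z-\vartheta)\right),\qquad
w=\left(\beta h'(n-\|y\|^2),\ -\gamma(z-\vartheta)\right), \label{eq:model}
\end{equation}
where $\beta,\gamma,u>0$. In the steady state $s$ is uniform and $y$ is an independent standard Gaussian vector. The force $v+w$ is affine in the $N=n+1$ parameters $\theta=(\vartheta,\|\vartheta\|^2)$.

During half of the cycle, the trap contracts at the mean logarithmic rate $u$ in each of $n$ directions, and the particle reveals further digits of $\vartheta$. During the other half it loses them. For $\Lambda\gg u\tau$ the observer thus gains information at a mean rate of at least $nu/2$, up to a bounded correction. For the best ratio $\gamma/\beta$, the cost is $(\Sdot G)^{1/2}=nu\,(1+\sqrt{2/n})$ (Appendix~\ref{app:examples}). The excess over $nu$ comes from the coordinate $s$, whose cost is shared among the $n$ directions. This mechanism is a steady-state version of the feedback code of Schalkwijk and Kailath~\cite{SK}.

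\section{Consequences for force inference}
\label{sec:inference}

By Eq.~(\ref{eq:KZZ}), a trajectory yields new information exactly to the extent that the force is still unpredictable. The theorem is therefore also a guarantee for inference. It applies as well to detecting a force when $\theta$ is unknown. Let $\mathcal D(\tau)$ be the Kullback--Leibler divergence of the trajectory law, averaged over $\theta$, from force-free motion with the same initial law. Then
\begin{equation}
\mathcal D(\tau)=\frac14\int_0^\tau\E|\hat F_t|^2\,\dd t=\frac{\tau}{4}\,\E|F_\theta|^2-I(\tau). \label{eq:KL}
\end{equation}

\begin{corollary}\label{cor}
For every $N$, $K$ and $\epsilon>0$ there is a number $I_0(N,K,\epsilon)$ with the following property. If a model in $\mathcal M_N(\Sdot,G,K)$ has $\E|v|^2=\Sdot$ and $\E|w|^2=G$, and if $C\tau\ge I_0$, then
\begin{equation}
\frac{\E|F_\theta(x_\tau)-\hat F_\tau|^2}{\E|F_\theta|^2}\le\frac{2\sqrt{\Sdot G}}{\Sdot+G}+\epsilon,
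\qquad
\frac{\mathcal D(\tau)}{\tau}\ge\frac14\Big(\sqrt{\Sdot}-\sqrt G\Big)^2-\epsilon C . \label{eq:cor}
\end{equation}
For any $\tau$ and any positive ratio $\Sdot/G$, models of the form~(\ref{eq:model}) approach equality in both bounds, with $\epsilon=0$, as $N\to\infty$.
\end{corollary}

\begin{proof}
Rescale time so that $C=1$, and round $\Sdot$ and $G$ up to a fine finite grid. Theorem~\ref{thm:main}(i) then gives $I(\tau)/\tau\le R+\epsilon$ beyond a common threshold. Both bounds follow from Eqs.~(\ref{eq:KZZ}) and~(\ref{eq:KL}), since the error at time $\tau$ is at most its time average. For sharpness, use the models of part (ii) with a duration $\tau'\gg\tau+N$. By monotonicity, $I(\tau)/\tau\ge I(\tau')/\tau'$ and $\frac14\E|F_\theta(x_\tau)-\hat F_\tau|^2\ge[I(\tau')-\tau]/\tau'$.
\end{proof}

A large value of $C\tau$ thus suffices to predict most of the force in two opposite regimes: near equilibrium ($\Sdot\ll G$), and when currents dominate ($\Sdot\gg G$). When $\Sdot=G$ it does not suffice. There, nearly all of the force can remain unpredictable however large $C\tau/N$ is, and the trajectory can become distinguishable from force-free motion at only a small fraction of the rate $C$.

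\section{Discussion}

We have shown that, under the conditions~(\ref{eq:class}), the capacity of Brownian dynamics with a finite basis is at most $\frac12(\Sdot G)^{1/2}$, and tends to this value for large bases. The decomposition~(\ref{eq:C}) thereby acquires a statistical meaning: the ratio of its two terms determines how much of the force can resist inference.

Bento, Ibrahimi and Montanari~\cite{BIM} used Eq.~(\ref{eq:KZZ}) to bound the information rate by the variance of the force given one snapshot. That bound, like $C$, can remain positive at equilibrium. In information thermodynamics, the instantaneous learning rate between two subsystems is known to be bounded by dissipation~\cite{BHS}, and by the geometric mean of dissipation and a Fisher information~\cite{OIDS,NI,MSD}. The Cauchy--Schwarz step of Sec.~\ref{sec:why} is taken from these works. They do not bound the information in a whole trajectory, which by Theorem~\ref{thm:main}(iii) can exceed the geometric mean.

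Learning without mixing assumptions has been studied for linear systems~\cite{SMTJR} and for finite Markov chains~\cite{HJW}. For regression on arbitrary adapted covariates, Chen \emph{et al.}~\cite{CQRZ} showed that no nontrivial scale-invariant bound exists with more than one parameter, and recovered one under a bound on conditional densities. Corollary~\ref{cor} is also invariant under changes of basis. It identifies, for Brownian steady states, the size of the obstruction and its thermodynamic origin.

Several questions remain. Our proof uses compactness, so it gives no explicit threshold $I_0$, and in particular does not show that $I_0$ is proportional to $N$. We do not know whether the fourth-moment condition can be removed, nor the exact value of $R_N$ at finite $N$. The guarantee concerns the posterior mean and not the least-squares estimator of SFI. Finally, the extremal models depend on $\tau$, and their diffusion coefficient varies over a range that is at least exponential in $u\tau$. Constant diffusion obeys the same upper bound, but may obey a stronger one.

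\appendix

\section{Reductions and short-time estimates}
\label{app:short}

\paragraph*{Finite priors.}
Let $Z_\theta(t)$ be the density of the trajectory up to time $t$, given $\theta$, relative to force-free trajectories started from Lebesgue measure. By Eq.~(\ref{eq:KZZ}), $4I(\tau)$ is the integral over $t$ and over force-free trajectories of
\[
\min_f\int Z_\theta(t)\,|F_\theta(x_t)-f|^2\,\pi(\dd\theta).
\]
Replace $\pi$ by the empirical measure of a growing independent sample. This minimum and the moments in Eq.~(\ref{eq:class}) converge by the law of large numbers. By Fatou's lemma, $I(\tau)$ does not decrease in the limit. We may thus restrict to priors of finite support, at the price of an arbitrarily small increase of $\Sdot$, $G$ and $K$. Since $I(t)/t$ is nonincreasing, Theorem~\ref{thm:main}(i) reduces to the following statement.

\begin{proposition}\label{prop:seq}
Let models $n=1,2,\dots$ in $\mathcal M_N(\Sdot,G,K)$ have priors of finite support, and suppose that $\liminf_n I_n(t)\ge R_*t$ for every $t$. Then $R_*\le\frac12\sqrt{\Sdot G}$.
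\end{proposition}

We fix such a sequence until the end of Appendix~\ref{app:thermo}, and usually omit the index $n$.

\paragraph*{An affine likelihood.}
By Girsanov's formula, the log-likelihood of a trajectory given its starting point is a polynomial of degree two in $\theta$. We append the products $\theta_\alpha\theta_\beta$ to the parameter. From now on $\theta\in\RR^p$ with $p=N(N+3)/2$, and this log-likelihood is \emph{affine} in $\theta$.

\paragraph*{One time step.}
Fix $\eta\in(0,1)$ and a step $\delta\in(0,1)$. Write $X_j=x_{j\delta}$ and $\omega_T=(x_t)_{0\le t\le T\delta}$, and let $\mu_{\omega_T}$ be the posterior given $\omega_T$. Let $\PP$ be the joint law of $\theta$ and the trajectory. Let $\QQ$ and $\QQ^*$ be the laws under which $\omega_1$ has its true distribution, while $\theta$ is drawn from $\mu_{X_0}$ and from $\mu_{X_1}$ respectively. Define
\[
L=\frac{\mu_{\omega_1}(\theta)}{\mu_{X_0}(\theta)}=\frac{\dd\PP}{\dd\QQ},\qquad
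L^*=\frac{\mu_{\omega_1}(\theta)}{\mu_{X_1}(\theta)}=\frac{\dd\PP}{\dd\QQ^*},\qquad
c=\log\frac{\mu_{X_1}(\theta)}{\mu_{X_0}(\theta)},
\]
and let $\Gamma$ be the event that $|\log L|\le\eta$ and $|\log L^*|\le\eta$. Error terms $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$, and depend only on $\Sdot,G,K,p,\eta$.

\begin{lemma}\label{lem:short}
\begin{enumerate}
\item[(a)] $\E(\log L)^2+\E(\log L^*)^2=O(\delta)$, and $\Gamma^c$ has probability $O(\delta^2)$ under each of $\PP$, $\QQ$ and $\QQ^*$.
\item[(b)] $\E c=0$, $\ \E c^2\le2G\delta+O(\delta^{3/2})$, and $\E\min(c^4,1)=O(\delta^2)$.
\item[(c)] If $f(\theta,X_0,X_1)$ is bounded and $\check f=f(\theta,X_1,X_0)$, then $(\E f-\E\check f)^2\le\Sdot\delta\,(\E f^2+\E\check f^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard fact that the time-reversed steady state obeys Eq.~(\ref{eq:langevin}) with force $w-v$.

(a) Let $L_t$ be the ratio $L$ computed on $[0,t]$. Under $\PP$, $\log L_t$ is a continuous martingale plus half its quadratic variation, which is $\frac12\int_0^t|F_\theta-\hat F|^2\dd t'$. The fourth moment of $F_\theta-\hat F$ is bounded. Hence $\E(\log L_t)^2\le\mathrm{const}\,(t+t^2)$. By the Burkholder inequality, $|\log L_t|$ reaches $\eta$ before time $\delta$ with $\PP$-probability $O(\delta^2)$. At that stopping time $\dd\QQ/\dd\PP\le e^\eta$, so the same bound holds under $\QQ$. Time reversal gives these bounds for $L^*$ under $\PP$ and $\QQ^*$. Finally,
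$\QQ(|\log L|\le\eta<|\log L^*|)\le e^\eta\,\PP(|\log L^*|>\eta)$,
and symmetrically for $\QQ^*$.

(b) The mean vanishes by stationarity. We have $D\nabla\log\mu_x(\theta)=w-\E(w\mid x)$, which has mean square at most $G$ and a bounded fourth moment. Apply It\^o's formula in both directions of time and subtract, following Lyons and Zheng~\cite{LZ}. This gives
\[
c=\tfrac12(M-M^*)+A,\qquad A=\int_0^\delta v\cdot\nabla\log\mu_{x_t}(\theta)\,\dd t ,
\]
where $M$ and $M^*$ are increments of a forward and a backward martingale. Each has variance at most $2G\delta$ and fourth moment $O(\delta^2)$, while $\E A^2=O(\delta^2)$. The claims follow, using $\min(A^4,1)\le A^2$.

(c) This is the argument behind fluctuation-theorem uncertainty relations~\cite{HV}. Let $q$ and $\check q$ be the densities of $(\theta,X_0,X_1)$ and $(\theta,X_1,X_0)$. By Cauchy--Schwarz, the left side is at most $(\E f^2+\E\check f^2)\int(q-\check q)^2/(q+\check q)$. The last integral is at most $\frac12\int(q-\check q)\log(q/\check q)=\mathrm{KL}(q\|\check q)$. This is bounded by the divergence between the forward and reversed trajectory laws, which is $\frac{\delta}{4}\E|2v|^2\le\Sdot\delta$.
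\end{proof}

\section{The limit system and its contraction exponents}
\label{app:limit}

\subsection{Passing to the limit}

Fix a nonprincipal ultrafilter on the indices $n$, and write $\lim_n$ for limits along it. Form the ultraproducts of the spaces of two-sided trajectories and of the parameter spaces $\RR^p$, and call the latter $\Theta$. An \emph{internal} set is the ultraproduct of a sequence of Borel sets. By Loeb's theorem~\cite{Loeb}, the limit of a sequence of probability measures on internal sets extends uniquely to a probability measure on the $\sigma$-algebra that they generate. ``Measurable'' refers to this $\sigma$-algebra. A sequence of random variables has a measurable limit, and expectations converge if the sequence is uniformly integrable. We keep the same symbols for the limit objects. In particular, each $\mu_x$ is now a probability measure on $\Theta$.

The following properties hold for internal sets and simple functions, and so extend to measurable ones by the monotone class theorem and approximation:
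\begin{itemize}
\item The time shift by $\delta$ preserves $\PP$, and $(\theta,X_j)_{j\in\mathbb Z}$ is a Markov chain.
\item For an event depending on $(\theta,\omega_T)$, the $\mu_{\omega_T}$-mass of its section is a measurable function of $\omega_T$ whose mean is the probability of the event. The same holds for $\QQ$ with $\mu_{X_0}$, and for $\QQ^*$ with $\mu_{X_1}$.
\item Lemma~\ref{lem:short} holds. On $\Gamma$, both $\QQ$ and $\QQ^*$ lie between $e^{-\eta}\PP$ and $e^\eta\PP$. For $f\ge0$,
\begin{equation}
\E(f/L)\le\E_\QQ f,\qquad \E(f/L^*)\le\E_{\QQ^*}f . \label{eq:change}
\end{equation}
\end{itemize}
By Eq.~(\ref{eq:change}), if $\E_\QQ e^{f}<\infty$ then $f-\log L$ has an exponential upper tail under $\PP$, so that $f^+$ is integrable.

We also need a way to transfer almost-everywhere statements. For $0\le j\le T$, the mean of $\mathrm{KL}(\mu_{\omega_T}\|\mu_{X_j})$ in model $n$ equals $I_n(T\delta)$, which is bounded in $n$. For almost every trajectory this divergence thus has a finite limit. The inequality $\rho'(A)\log[1/\rho(A)]\le\mathrm{KL}(\rho'\|\rho)+\log2$ then gives $\mu_{\omega_T}\ll\mu_{X_j}$ in the limit. Hence \emph{a measurable statement about $(\theta,\omega_T)$ holds almost surely if, for each trajectory, it fails only on a union of null sets of $\mu_{X_0},\dots,\mu_{X_T}$.} We use this without further comment.

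\subsection{Half-spaces}

For $1\le k\le p$, a \emph{half-space of level $k$} is a set $\{\theta_k\ge f(\theta_1,\dots,\theta_{k-1})\}$ or $\{\theta_k>f(\theta_1,\dots,\theta_{k-1})\}$ with $f$ affine. In $\Theta$ the term means an ultraproduct of such sets. A \emph{$k$-polyhedron} is a finite intersection of half-spaces of levels at most $k$ and of their complements. Let $\cA_k$ be the $\sigma$-algebra on $\Theta$ generated by the $k$-polyhedra. Let $\cA_0$ be trivial, and let $\cA_{p+1}$ consist of all measurable sets. Comparing the affine functions pairwise gives the following ordering property:
\begin{quote}
(O) Given finitely many half-spaces of level $k$, there is a finite partition of $\Theta$ into sets of $\cA_{k-1}$, on each of which these half-spaces are totally ordered by inclusion.
\end{quote}

Half-spaces form a Vapnik--Chervonenkis class. By Dudley's covering theorem~\cite{Dudley}, for every probability $\mu$ on $\RR^p$ and every $r\ge1$ there is a family $\cH^r(\mu)$ of half-spaces, of size depending only on $r$ and $p$, such that each half-space differs from a member of the same level by a set of $\mu$-mass at most $2^{-r}$. The prior has finite support, so there are only finitely many distinct choices, and we can choose $\cH^r(\mu)$ measurably in $\mu$.

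For two states $x,y$, put $m=(\mu_x+\mu_y)/2$. Let $\cH^r_{xy}$ be the union of $\cH^{r'}(\mu_x)$, $\cH^{r'}(\mu_y)$ and $\cH^{r'}(m)$ over $r'\le r$. Let $\cP^r_k(x,y)$ be the partition generated by its members of levels at most $k$, and write $\cP_k^r(x)=\cP_k^r(x,x)$. The partition $\cP^r_k(x,y)$ is symmetric in $x$ and $y$, refines $\cP^r_k(x)$, and becomes finer as $r$ grows. Its number of cells is bounded independently of $n$, so it defines a finite partition of $\Theta$.

As $r\to\infty$, these partitions generate $\cA_k$ up to $m$-null sets. By martingale convergence, densities on $\cA_k$ and conditional probabilities given $\cA_k$ are therefore limits of ratios of masses in the cell containing $\theta$. We always take these versions, with the value $0$ where the limit is undefined. They are jointly measurable in $\theta$ and the states.

\subsection{Exponents}

Let $\phi_k$ be the density of $(\mu_y-\mu_x)/2$ with respect to $m$ on $\cA_k$, and let
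\[
c_k=2\artanh\phi_k=\log\frac{\dd\mu_y}{\dd\mu_x}\Big|_{\cA_k},\qquad 0\le k\le p+1 .
\]
We regard these as random variables by setting $(x,y)=(X_0,X_1)$. Then $c_0=0$, and we may take $c_{p+1}=c$. Since $\E_\QQ e^{c_k}\le1$ and $\E_{\QQ^*}e^{-c_k}\le1$, Eq.~(\ref{eq:change}) gives
\begin{equation}
|c_k|\le|\log L|+|\log L^*|+Y_k,\qquad Y_k\ge0,\qquad \PP(Y_k>t)\le2e^{-t}. \label{eq:tail}
\end{equation}
In particular $c_k$ is integrable. By Birkhoff's theorem, the exponents per step
\[
\lambda_k=\lim_{T\to\infty}\frac1T\sum_{j=0}^{T-1}(c_k-c_{k-1})(\theta,X_j,X_{j+1}),\qquad 1\le k\le p+1,
\]
exist almost surely. They are shift-invariant random variables, and
\begin{equation}
\sum_{k=1}^{p+1}\E\lambda_k=\E c=0 . \label{eq:zero}
\end{equation}

\section{The information rate is bounded by the positive exponents}
\label{app:ruelle}

\begin{proposition}\label{prop:ruelle}
$R_*\delta\le\sum_{k=1}^p\E\lambda_k^+$.
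\end{proposition}

We treat one level at a time, in the spirit of the partial entropies of Ledrappier and Young~\cite{LY}. Fix $1\le k\le p$, and write $\nu_x(J)=\mu_x(J\mid\cA_{k-1})$, evaluated at $\theta$. For a pair $(x,y)$, let $\cH=\bigcup_r\cH^r_{xy}$, and let $\cJ$ be the countable family of $k$-polyhedra built from $\cH$.

\subsection{Distortion in one step}

\begin{lemma}\label{lem:max}
Let $\rho,\rho'$ be finite measures on $\Theta$ with $\rho'\ll\rho$ on $\cA_{k-1}$. Let $\rho_J$ and $\rho'_J$ be the densities of $\rho(J\cap\cdot)$ and $\rho'(J\cap\cdot)$ with respect to $\rho$ on $\cA_{k-1}$. Then, for $t>0$,
\[
\rho\left\{\theta:\ \rho'_J(\theta)>t\,\rho_J(\theta)\text{ for some }J\in\cJ\text{ containing }\theta\right\}\le 2\rho'(\Theta)/t .
\]
\end{lemma}

\begin{proof}
It suffices to treat finitely many $J$. By (O), we can split $\Theta$ into finitely many sets $A\in\cA_{k-1}$ on each of which the relevant half-spaces of level $k$ are nested, membership in those of lower levels is constant, and the family of $J$ with $\rho'_J>t\rho_J$ is constant. On $A$, these $J$ are intervals in a finite ordered set. Some subfamily thus has the same union and covers no point more than twice. Each member satisfies $t\rho(J\cap A)\le\rho'(J\cap A)$. Sum over the subfamily and over $A$.
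\end{proof}

Let $Q$ be the cell of $\cP_k^r(x,y)$ containing $\theta$, and define
\begin{equation}
\Psi_r=\sup_{J}\ \log\frac{\nu_y(J\cap Q)}{\nu_x(J\cap Q)},\qquad
\chi_r=\sup_{H}\ \log\frac1{\nu_x(H\cap Q)} . \label{eq:Psi}
\end{equation}
Here $J$ ranges over the members of $\cJ$ containing $\theta$. The set $H$ is either $\Theta$ or a member of $\cH$ of level $k$ containing $\theta$.

\begin{lemma}\label{lem:dist}
$\Psi_r$ and $\chi_r$ are integrable, and $\Psi_r$ decreases almost surely to $c_k-c_{k-1}$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Put $\langle\phi\rangle_J=m(\phi_k\mathbf 1_J\mid\cA_{k-1})/m(J\mid\cA_{k-1})$. On $\cA_k$ we have $\mu_y=(1+\phi_k)m$ and $\mu_x=(1-\phi_k)m$, so that
\[
\log\frac{\nu_y(J)}{\nu_x(J)}=2\artanh\langle\phi\rangle_J-c_{k-1}.
\]
Let $\phi^{(r)}$ be the $m$-average of $\phi_k$ on the cells of $\cP^r_k(x,y)$. It is constant on $Q$ and tends to $\phi_k$ in $L^1(m)$. Lemma~\ref{lem:max}, with $\rho=m$ and $\rho'=|\phi_k-\phi^{(r)}|\,m$, shows that $\sup_J|\langle\phi\rangle_{J\cap Q}-\phi_k(\theta)|\to0$ in $m$-measure. This supremum, like $\Psi_r$, is nonincreasing in $r$, so it converges almost everywhere. Since $|\phi_k|<1$ almost surely, the convergence of $\Psi_r$ follows.

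Next apply Lemma~\ref{lem:max} with $\rho=\mu_x$, and with $\rho'=e^{-c_{k-1}}\mu_y$ restricted to $\{|\phi_{k-1}|<1\}$. The mass of $\rho'$ is at most $1$, and we get $\mu_x(\Psi_r>t,\ |\phi_{k-1}|<1)\le2e^{-t}$.

For $\chi_r$, fix a cell $Q$ and finitely many $H$, and split $\Theta$ into sets $A$ as in the previous proof. On each $A$, the sets $H$ with $\nu_x(H\cap Q)<e^{-t}$ are nested, so their union meets $Q\cap A$ in mass at most $e^{-t}\mu_x(A)$. Hence $\mu_x(\chi_r>t)\le|\cP^r_k(x,y)|\,e^{-t}$.

By Eq.~(\ref{eq:change}), these two tail bounds show that $\Psi_r^+$ and $\chi_r$ are integrable. Finally $\Psi_r\ge c_k-c_{k-1}$, which is integrable.
\end{proof}

\subsection{Cells along a trajectory}

Let $Q_j$ be the cell of $\cP_k^r(X_j,X_{j+1})$ containing $\theta$, and let $B^r_T=\bigcap_{0\le j<T}Q_j$.

\begin{lemma}\label{lem:cell}
$\displaystyle\limsup_{r\to\infty}\,\limsup_{T\to\infty}\,\frac1T\,\E\left[-\log\nu_{X_0}(B_T^r)\right]\le\E\lambda_k^+$.
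\end{lemma}

\begin{proof}
Outside null sets, the suprema in Eq.~(\ref{eq:Psi}) also bound the corresponding expressions for any given $k$-polyhedron $J\ni\theta$ and any given half-space $H\ni\theta$ of level $k$. Indeed, these sets can be approximated from $\cJ$ and $\cH$ with summable errors in $m$-measure. The indicators and the conditional probabilities then converge almost everywhere. For a given trajectory, we will need only finitely many such sets.

Write $B=B^r_T$. By (O), $\theta$ lies in a set $A$ of a finite $\cA_{k-1}$-partition on which all the half-spaces of level $k$ that define the $Q_j$ are nested, and membership in those of lower levels is constant. Let $H$ be the smallest of the former that contains $\theta$, or $\Theta$ if there is none. Let $i<T$ be a step that contributes the largest one not containing $\theta$, or $0$ if there is none. Then $B\cap A=Q_i\cap H\cap A$, and hence $\nu_{X_i}(B)=\nu_{X_i}(Q_i\cap H)$.

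Denote by $\Psi_r(j)$ and $\chi_r(j)$ the values at $(\theta,X_j,X_{j+1})$. Since $B\subset Q_j$ for every $j$,
\[
-\log\nu_{X_0}(B)=-\log\nu_{X_i}(B)+\sum_{j<i}\log\frac{\nu_{X_{j+1}}(B)}{\nu_{X_j}(B)}
\le\max_{i<T}\chi_r(i)+\max_{i<T}\sum_{j<i}\Psi_r(j).
\]
Divide by $T$ and take expectations. The first term tends to $0$, because $\chi_r$ is integrable. By the ergodic theorem, the second tends to the mean positive part of the Birkhoff limit of $\Psi_r$. This is at most $\E\lambda_k^++\E(\Psi_r-c_k+c_{k-1})$, and Lemma~\ref{lem:dist} concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ruelle}}

For $0\le k\le p$, define
\[
\alpha_k=\inf_{\ell,r\ge1}\ \lim_n\ \frac1\ell\,I_n(\theta;\omega_\ell\mid X_0,U),
\]
where $U$ is the cell of $\cP^r_k(X_0)$ containing $\theta$. By hypothesis $\alpha_0\ge R_*\delta$. It suffices to show that $\alpha_p=0$ and that $\alpha_{k-1}\le\alpha_k+\E\lambda_k^+$.

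\paragraph*{The last level.}
Fix $\ell$ and work in model $n$. Let $V=\mu_{\omega_\ell}(\theta)/\mu_{X_0}(\theta)$, and let $\bar V$ be its $\mu_{X_0}$-average over the cell $U$ of $\cP^r_p(X_0)$. Then $I_n(\theta;\omega_\ell\mid X_0,U)=\E\log(V/\bar V)$.

Since $\log V$ is affine in $\theta$, each set $H_i=\{V\ge e^i\}$ differs from a union of cells by $\mu_{X_0}$-mass at most $2^{-r}$. The part of $H_i$ lying in cells of which it fills less than half therefore has mass at most $2^{-r}$. If $i=\lfloor\log V\rfloor$ and $\theta$ is outside this part, then $V/\bar V\le2e$. For every integer $i_0\ge1$ we obtain
\[
\PP\left(\log(V/\bar V)>2\right)\le\PP(|\log V|>i_0)+2^{-r}\sum_{|i|\le i_0}e^{i+1}.
\]
The proof of Lemma~\ref{lem:short}(a) bounds $\E(\log V)^2$ uniformly in $n$. The left side thus tends to $0$ as $r\to\infty$, uniformly in $n$. Moreover $\E(1/\bar V)=1$, so $[\log(V/\bar V)]^+$ is bounded in $L^2$. It follows that $\alpha_p\le2/\ell$ for every $\ell$, that is, $\alpha_p=0$.

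\paragraph*{From level $k$ to level $k-1$.}
Fix $\ell,r,r'$ and a multiple $T$ of $\ell$, and work again in model $n$. Let $Z$ be the cell of $\theta$ in $\cP^{r'}_{k-1}(X_0)$, and $U_i$ its cell in $\cP^r_k(X_{i\ell})$. Let $B=\bigcap_{0\le i<T/\ell}U_i$, and let $\kappa$ bound the number of cells of $\cP^r_k(x)$.

Starting from $(X_0,Z)$, reveal alternately the cell $U_i$ and the following block of $\ell$ steps of the trajectory, and apply the chain rule. Given $\theta$ and its starting point, a block is independent of everything revealed earlier. Each block therefore adds at most $I_n(\theta;\omega_\ell\mid X_0,U_0)$ to the information about $\theta$.

The cells add at most the sum of their conditional entropies. This sum is bounded by the mean logarithmic loss of any sequential predictor of the cells. The predictor $\mu_{X_0}(U_i\mid Z\cap U_0\cap\dots\cap U_{i-1})$ has total loss $-\log\mu_{X_0}(B\mid Z)$, and the uniform predictor has total loss at most $T\log\kappa$. Their equal mixture gives
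\[
I_n(\theta;\omega_T\mid X_0,Z)\le\frac T\ell\, I_n(\theta;\omega_\ell\mid X_0,U_0)
+\E\min\left\{-\log\mu_{X_0}(B\mid Z),\ T\log\kappa\right\}+\log2 .
\]
Take $\lim_n$, and then let $r'\to\infty$. By martingale convergence and bounded convergence,
\[
\alpha_{k-1}\le\lim_n\frac1\ell I_n(\theta;\omega_\ell\mid X_0,U_0)+\frac1T\,\E\left[-\log\nu_{X_0}(B)\right]+\frac{\log2}T .
\]
For every $r''\ge r$ we have $B\supset B^{r''}_T$. Let $T\to\infty$ and then $r''\to\infty$, using Lemma~\ref{lem:cell}. Taking the infimum over $\ell$ and $r$ gives $\alpha_{k-1}\le\alpha_k+\E\lambda_k^+$. \qed

\section{A thermodynamic bound on the exponents}
\label{app:thermo}

\begin{proposition}\label{prop:thermo}
$\sum_{k=1}^{p+1}\E|\lambda_k|\le e^\eta\,\delta\sqrt{\Sdot G}+o(\delta)$.
\end{proposition}

The increments $\phi_k-\phi_{k-1}$ are orthogonal, but multiplying them by the signs of the $\lambda_k$, which depend on $\theta$, could destroy this property. We therefore begin by making the signs part of the parameter.

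\paragraph*{Conditioning on the signs.}
Let $\sigma\in\{\pm1\}^{p+1}$ be the vector of signs of the $\lambda_k$, with the value $+1$ at zero. Forward and backward Birkhoff limits agree, so $\sigma$ is determined both by the future and by the past of the chain $(\theta,X_j)$. These are independent given $(\theta,X_0)$. Hence there is a measurable function such that $\sigma=\sigma(\theta,X_0)=\sigma(\theta,X_1)$ almost surely.

Let $\tilde\mu_x$ be the law of the pair $(\theta,a)$, where $\theta\sim\mu_x$ and $a=\sigma(\theta,x)$. Let $\tilde\cA_k$ be generated by $\cA_k$ and $a$. Define $\tilde m$, $\tilde\phi_k$ and $\tilde c_k$ from $\tilde\mu_x$ and $\tilde\mu_y$ as in Appendix~\ref{app:limit}. Under $\PP$ we evaluate them at $a=\sigma$. Then
\[
\tilde c_k=c_k+u_k(\theta,X_1)-u_k(\theta,X_0),\qquad
u_k(\theta,x)=\log\mu_x\big(\sigma(\cdot,x)=a\mid\cA_k\big)(\theta)\Big|_{a=\sigma(\theta,x)} .
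\]
The function $u_k$ is finite almost surely, and $u_{p+1}=0$. The bound~(\ref{eq:tail}) holds for $\tilde c_k$ with the same proof, so $\tilde c_k$ is integrable. Since $[u_k(\theta,X_T)-u_k(\theta,X_0)]/T\to0$ in probability, $\tilde c_k$ and $c_k$ have the same Birkhoff limit. As $\sigma$ is shift-invariant,
\begin{equation}
\sum_{k=1}^{p+1}\E|\lambda_k|=\E\sum_{k=1}^{p+1}\sigma_k(\tilde c_k-\tilde c_{k-1}). \label{eq:sum}
\end{equation}

\paragraph*{Orthogonality.}
Let $\MM$ be the law under which $\omega_1$ has its true distribution and $(\theta,a)\sim\tilde m$. It is the average of $\QQ$, with $a=\sigma(\theta,X_0)$, and of $\QQ^*$, with $a=\sigma(\theta,X_1)$. On $\Gamma$ both measures are within a factor $e^{\pm\eta}$ of $\PP$, and in particular the two values of $a$ agree there almost everywhere. By Lemma~\ref{lem:short}(a), for $0\le f\le1$,
\begin{equation}
\E f\le e^\eta\,\E_\MM f+O(\delta^2),\qquad \E_\MM f\le e^\eta\,\E f+O(\delta^2). \label{eq:compare}
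\end{equation}

Under $\MM$, given $\omega_1$, the sequence $\tilde\phi_k$ is a martingale bounded by $1$, and $a$ is measurable with respect to $\tilde\cA_0$. The bounded variable
\[
\psi=\sum_{k=1}^{p+1}a_k(\tilde\phi_k-\tilde\phi_{k-1})
\]
therefore satisfies $\E_\MM\psi^2\le\E_\MM\tilde\phi_{p+1}^2$. Jensen's inequality also gives $\E_\MM\tilde\phi_k^4\le\E_\MM\tilde\phi_{p+1}^4$. Under $\PP$ we have $\tilde\phi_{p+1}=\tanh(c/2)$. Using Eq.~(\ref{eq:compare}) twice, together with Lemma~\ref{lem:short}(b), we get
\begin{equation}
\E\psi^2\le\tfrac12e^{2\eta}G\delta+O(\delta^{3/2}),\qquad \E\tilde\phi_k^4=O(\delta^2). \label{eq:moments}
\end{equation}

\paragraph*{Time reversal.}
Regard $\psi$ as a function of $(\theta,x,y)$ by taking $a=\sigma(\theta,x)$ when $\sigma(\theta,x)=\sigma(\theta,y)$, and setting $\psi=0$ otherwise. It changes sign when $x$ and $y$ are exchanged, because the partitions are symmetric. Lemma~\ref{lem:short}(c) and Eq.~(\ref{eq:moments}) give
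\begin{equation}
2\,\E\psi\le\sqrt{2\Sdot\delta\,\E\psi^2}\le e^\eta\,\delta\sqrt{\Sdot G}+o(\delta). \label{eq:psi}
\end{equation}

It remains to compare $2\E\psi$ with Eq.~(\ref{eq:sum}). Where $|\tilde\phi_k|\le\frac12$, we have $|\tilde c_k-2\tilde\phi_k|\le|\tilde\phi_k|^3$, whose mean is $O(\delta^{3/2})$. The complementary event has probability $O(\delta^2)$, and on it $|\tilde c_k-2\tilde\phi_k|\le|\tilde c_k|$. We bound $|\tilde c_k|$ by Eq.~(\ref{eq:tail}) and apply H\"older's inequality, with the $L^2$ norms of $\log L$ and $\log L^*$ and the $L^4$ norm of $Y_k$. This event then also contributes $O(\delta^{3/2})$. The right side of Eq.~(\ref{eq:sum}) thus equals $2\E\psi+O(\delta^{3/2})$, and Eq.~(\ref{eq:psi}) proves Proposition~\ref{prop:thermo}. \qed

\paragraph*{End of the proof of Theorem~\ref{thm:main}(i).}
By Proposition~\ref{prop:ruelle}, Eq.~(\ref{eq:zero}) and Proposition~\ref{prop:thermo},
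\[
R_*\delta\le\sum_{k=1}^{p+1}\E\lambda_k^+=\frac12\sum_{k=1}^{p+1}\E|\lambda_k|\le\frac{e^\eta}2\,\delta\sqrt{\Sdot G}+o(\delta).
\]
The number $R_*$ depends on neither $\delta$ nor $\eta$. Divide by $\delta$, let $\delta\to0$, and then let $\eta\to0$. This proves Proposition~\ref{prop:seq}. \qed

\section{Model details and lower bounds}
\label{app:examples}

\subsection{The contracting trap: proof of Theorem~\ref{thm:main}(ii)}

We may assume $\Sdot,G>0$. In this Appendix $n=N-1$ is the dimension of $z$, as in Sec.~\ref{sec:example}. The density
\[
P_\theta=\Lambda^{-1}(2\pi)^{-n/2}\exp\left(nh-\|y\|^2/2\right)
\]
satisfies $w=D\nabla\log P_\theta$ and $\nabla\cdot(vP_\theta)=0$ for the fields of Eq.~(\ref{eq:model}). There is no explosion, since $z-\vartheta$ obeys a linear equation with bounded coefficients and $s$ lies on a circle. Thus $P_\theta$ is the steady state. We have
\[
|v|^2=\frac{u^2}\beta+\frac{u^2h'^2}{\gamma}\|y\|^2,\qquad |w|^2=\beta h'^2\left(n-\|y\|^2\right)^2+\gamma\|y\|^2 .
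\]
Put $\varrho=1+\sqrt{2/n}$ and choose
\[
\gamma=\frac G{n\varrho},\qquad\beta=\frac\gamma{\sqrt{2n}},\qquad u=\frac{\sqrt{\Sdot G}}{n\varrho}.
\]
Then $\E|w|^2\le2n\beta+n\gamma=G$ and $\E|v|^2\le u^2n\varrho/\gamma=\Sdot$. The Gaussian moments $\E\|y\|^4\le3n^2$ and $\E(n-\|y\|^2)^4=12n(n+4)\le60n^2$ give $\E|v|^4\le3\Sdot^2$ and $\E|w|^4\le15G^2$. The model therefore belongs to $\mathcal M_N(\Sdot,G,15)$.

Write $h_t=h(s_t)$. Given $x_0$, the center $\vartheta$ is Gaussian with variance at least $e^{-2h_0}/2$ in each direction. Its conditional differential entropy is thus at least $\frac n2\log(\pi e)-n\E h_0$. Given $(x_0,x_\tau)$, let $t\in\{0,\tau\}$ be the time with the larger $h_t$, and bound the entropy by the cross-entropy with a Gaussian of mean $z_t$ and variance $e^{-2h_t}$. Since $\|y_t\|^2\le\|y_0\|^2+\|y_\tau\|^2$, this is at most $\frac n2\log(2\pi)+n-n\E\max(h_0,h_\tau)$. Subtracting, and using stationarity,
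\[
I(\tau)\ge n\,\E(h_\tau-h_0)^+-n=\frac n2\,\E|h_\tau-h_0|-n .
\]

Let $\Delta_t$ be the displacement of $s$, lifted to the real line. Its mean is $ut$, and $\sup_{t\le\tau}|\Delta_t|$ is bounded in $L^2$ independently of $\Lambda$. As $s_0$ is uniform, the probability that $s$ meets one of the two smoothed arcs before time $\tau$ tends to $0$ as $\Lambda\to\infty$. If it does not meet them, then $|h_\tau-h_0|=|\Delta_\tau|$. Hence $\liminf_{\Lambda\to\infty}\E|h_\tau-h_0|\ge u\tau$, and $J_N(\tau)\ge nu\tau/2-n$. \qed

\subsection{Growing bases: proof of Theorem~\ref{thm:main}(iii)}

On the torus $(\RR/2\pi\mathbb Z)^2$ with coordinates $(s,z)$, take $D=\mathrm{Id}$. Choose the force uniformly among the $N$ fields
\[
F^{(j)}=(A\sin js,\ B\sin js),\qquad N<j\le2N .
\]
This is a model with $N$ parameters, whose prior is uniform on the coordinate vectors. The steady state is proportional to $\exp(-A\cos(js)/j)$, and the two components of $F^{(j)}$ are its reversible and irreversible parts. As $N\to\infty$ the steady states become uniform, so $\E|w|^2\to A^2/2$ and $\E|v|^2\to B^2/2$. For $A^2=2(1-\epsilon)G$ and $B^2=2(1-\epsilon)\Sdot$, the conditions~(\ref{eq:class}) hold when $N$ is large.

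Let $Z_j$ be the density of the trajectory law on $[0,\tau]$ relative to stationary force-free motion, whose expectation we denote by $\E_0$. Up to a factor tending uniformly to $1$, $Z_jZ_l$ is the Girsanov density of the force $F^{(j)}+F^{(l)}$ multiplied by $\exp\big(\frac12\int_0^\tau F^{(j)}\cdot F^{(l)}\dd t\big)$. The Girsanov density has mean $1$ and is bounded in $L^2$. The integral is bounded, and its mean square is at most a constant times $\tau/|j-l|^2$. Hence $\E_0Z_jZ_l$ is bounded, and tends to $1$ as $|j-l|\to\infty$.

The average $\bar Z$ of the $Z_j$ therefore satisfies $\E_0\bar Z^2\to1$, and $\mathcal D(\tau)\le\log\E_0\bar Z^2\to0$. By Eq.~(\ref{eq:KL}), $I(\tau)\to(1-\epsilon)C\tau$. Since $\epsilon>0$ is arbitrary and $I(\tau)\le C\tau$ always holds, the claim follows. \qed

\end{document}
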